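# A Sharp Threshold for Hyperspectral and Multispectral Image Fusion with Localized Inter-Image Variability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for fusing a hyperspectral and a multispectral image taken at different dates assume that the change between the dates is a low-rank tensor. Localized changes need not have this property: one diagonal line already has full spatial rank. This paper removes the assumption and determines how much of the scene may change. The high-resolution image is a generic Tucker tensor whose spatial ranks are proportional to its size. The variability consists of an unknown global spectral distortion and of arbitrary changes on an unknown set of pixels spread over the image. We give an explicit fraction $\varepsilon^*$ of changed pixels below which large images are recovered exactly, for every separable spatial degradation of full row rank. For every blur of bounded support, recovery fails above $\varepsilon^*$, even if the changed pixels are known. The threshold is often well above one half. When the changes may be chosen with knowledge of the image, the sharp threshold is $\varepsilon^*/2$. An algebraic algorithm recovers the image in polynomial time under stronger conditions.

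## I. Introduction

Hyperspectral super-resolution combines a hyperspectral image (HSI), which has many bands and few pixels, with a multispectral image (MSI), which has few bands and many pixels. The goal is a high-resolution image (HRI) with the qualities of both. When the two sensors see the same scene, exact recovery is guaranteed under canonical polyadic [2] and Tucker [3] models.

The two images usually come from different dates. A spatially uniform change of the spectra was considered in [4]. Borsoi *et al.* [1] then asked what can be guaranteed when the changes are also spatially localized. They added a variability tensor to the model and proved two recovery theorems. Both require its spatial ranks to be small: below the HSI dimensions in one case, and at most half the MSI dimensions in the other.

Later guarantees for inter-image variability use low-rank block terms [5] or a low polyadic rank [6]. Recent theory also covers endmember variability within a scene [7] and unregistered images [8]. Yet clouds, harvested fields and new roads scattered over an image typically form a tensor of full spatial rank. Ferraris *et al.* [9] modeled such changes as sparse and proposed an algorithm, but we know of no recovery theorem for that model. Robust principal component analysis [10] has guarantees for sparse errors in a single matrix, and does not address what a second, coarse sensor contributes.

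In this paper, we determine the largest fraction of changed pixels that fusion can tolerate. Consider square images, and let $\kappa$ and $\nu$ be the ratios of the spatial rank and of the HSI width to the MSI width. Let $\ell$ be the smaller of the spectral rank and the number of MSI bands. The threshold is

$$
\varepsilon^*=\begin{cases}1-\dfrac{2\kappa}{\ell(1+\nu)}, & \kappa\le\nu,\\[2ex] \dfrac{(1-\kappa)(1+\kappa-2\kappa/\ell)}{1-\nu^2}, & \kappa\ge\nu .\end{cases}\tag{1}
$$

Theorem 3, the main result, proves recovery below $\varepsilon^*$ for every deterministic pattern of changes that is spread over the image. The locations and values of the changes are unknown, and so is an additional global spectral distortion. Theorem 1 gives the matching converse, and Theorem 2 gives an efficient method for part of the range.

The proof borrows several ideas.

- Low-rank completion is linearized as in rigidity theory, which links it to erasure correction in tensor codes [11], [12]. Related questions for pseudorandom graphs are studied in [13].
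- Symmetry, a sharp-threshold inequality and an area identity locate erasure thresholds. This method is due to Kudekar *et al.* [14]; see also [15], and [16] for tensor codes. We use a version with three classes of pixels, because the HSI breaks the symmetry.
- The passage from random to deterministic patterns is a form of code concatenation [17].
- Global uniqueness is deduced from tangent spaces, in the spirit of [18]–[20]. We extend that argument to an unknown additive change.

## II. Tensors and tangent spaces – background

### A. Notation and definitions

We write $[n]=\{1,\dots,n\}$, $\times_k$ for the mode-$k$ product, and $[\![\mathcal G;B_1,B_2,B_3]\!]=\mathcal G\times_1B_1\times_2B_2\times_3B_3$. The horizontal slices of an order-3 tensor $\mathcal X$ are $\mathcal X_i=[\mathcal X]_{i,:,:}$, and its lateral slices are $[\mathcal X]_{:,j,:}$. For a vector $u$ and a matrix $W$, the tensor $u\circ W$ has horizontal slices $u_iW$.

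The *support* of a tensor is the set of pixels $(i,j)$ with a nonzero spectrum. Its *spatial subspaces* are the spans of its mode-1 and mode-2 fibers, and its *spatial ranks* are their dimensions. The space of matrices that vanish outside a set $E$ is $\mathbb R^E$.

"Almost every" (a.e.) refers to Lebesgue measure. We often use the fact that a matrix with polynomial entries attains its maximal rank almost everywhere.

### B. Tangent spaces

The tensors in $\mathbb R^{M_1\times M_2\times\ell}$ with spatial ranks exactly $(K_1,K_2)$ form a smooth manifold. Let $\mathcal C$ be such a tensor, with spatial subspaces $U,V$. Its horizontal slices span a space $R_1\subset V\otimes\mathbb R^\ell$ of dimension $K_1$. Its lateral slices span a space $R_2\subset U\otimes\mathbb R^\ell$ of dimension $K_2$. Differentiating the core and the factors gives the tangent space [21]

$$
T_{\mathcal C}=(U\otimes V\otimes\mathbb R^\ell)\oplus(U^\perp\otimes R_1)\oplus(V^\perp\otimes R_2),\tag{2}
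$$

where $V^\perp$ occupies mode 2 in the last term.

The case $y_0=0$ of the next lemma is classical [18].

**Lemma 1.** *Let $\varphi:\mathbb R^p\to\mathbb R^q$ be polynomial and $y_0\in\mathbb R^q$. For a.e. $\theta$, every $\hat\theta$ with $\varphi(\hat\theta)=\varphi(\theta)+y_0$ satisfies $\operatorname{im}d\varphi_{\hat\theta}\subset\operatorname{im}d\varphi_\theta$.*

*Proof.* Let $\mathfrak I$ be the ideal of polynomials vanishing on the image of $\varphi$. If $f(\varphi(\cdot)+y_0)\not\equiv0$ for some $f\in\mathfrak I$, then for a.e. $\theta$ there is no such $\hat\theta$.

Otherwise, translation by $y_0$ maps $\mathfrak I$ into itself. For $f\in\mathfrak I$, the identity $f(\varphi(\cdot)+ky_0)\equiv0$ then holds for all integers $k\ge0$. It is polynomial in $k$, so it holds for $k=-1$. Differentiating at $\hat\theta$ gives $df_{\varphi(\theta)}\,d\varphi_{\hat\theta}=0$. By generic smoothness, $\operatorname{im}d\varphi_\theta=\bigcap_{f\in\mathfrak I}\ker df_{\varphi(\theta)}$ for a.e. $\theta$. ∎

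## III. Proposed model and its indeterminacies

### A. The imaging model

We use the noiseless observation model of [1]:

$$
\mathcal Y_h=\mathscr P_{1,2}(\mathcal Z_h):=\mathcal Z_h\times_1P_1\times_2P_2,\qquad \mathcal Y_m=(\mathcal Z_h+\Psi)\times_3P_3 .\tag{3}
$$

The matrices $P_i\in\mathbb R^{N_i\times M_i}$, $i\in\{1,2\}$, and $P_3\in\mathbb R^{L_m\times L_h}$ have full row rank. The HRI and the variability tensor are

$$
\mathcal Z_h=[\![\mathcal G;B_1,B_2,B_3]\!],\qquad \Psi=\mathcal Z_h\times_3F+\Phi,\tag{4}
$$

with $\mathcal G\in\mathbb R^{K_1\times K_2\times K_3}$. The matrix $F\in\mathbb R^{L_h\times L_h}$ describes spatially uniform spectral variability, as in [4]. The tensor $\Phi$ describes localized changes. No condition is placed on its rank or its amplitude.

Let $\ell=\min(K_3,L_m)$. We assume the rank conditions under which [3, Theorem V.4] proves recovery without variability:

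$$
K_1\le\ell K_2,\quad K_2\le\ell K_1,\quad\text{and either } K_3\le L_m\text{ or }K_i\le N_i\text{ for both }i .\tag{5}
$$

We call $(B_3,F)$ *admissible* if $B_3$ has full column rank and $P_3(I+F)B_3$ has rank $\ell$. In that case we factor $P_3(I+F)B_3=\Xi\Gamma$, where $\Xi\in\mathbb R^{L_m\times\ell}$ and $\Gamma\in\mathbb R^{\ell\times K_3}$ have rank $\ell$, and we set

$$
\mathcal A=[\![\mathcal G;B_1,B_2,I]\!],\qquad \mathcal C=\mathcal A\times_3\Gamma .\tag{6}
$$

Thus $\mathcal Z_h=\mathcal A\times_3B_3$ and $\mathcal Y_m=\mathcal C\times_3\Xi+\Phi\times_3P_3$. By (5), $\mathcal C$ has spatial ranks $(K_1,K_2)$ for a.e. $(\mathcal G,B_1,B_2)$.

Except in Section IV, we consider large images. The numbers $K_3,L_m,L_h$ are fixed, $M\to\infty$, and

$$
\frac{M_i}{M}\to\mu_i,\qquad \frac{N_i}{M}\to\nu_i\in\Big(0,\frac{\mu_i}{2}\Big],\qquad \frac{K_i}{M}\to\kappa_i\in(0,\mu_i),\qquad i\in\{1,2\}.\tag{7}
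$$

### B. The image fusion problem

A bound on the number of changed pixels cannot suffice by itself. If $P_1u=0$ and the rows in the support of $u$ are entirely changed, then every $\mathcal Z_h\times_1(I+uv^\top)$ explains the data. We therefore ask that the changes not concentrate on a line or on a large subgrid.

**Definition 1.** A set $S\subset[M_1]\times[M_2]$ is *$(\varepsilon,\delta)$-spread* if it contains at most a fraction $\varepsilon$ of each row and of each column, and

$$
|S\cap(I\times J)|\le\varepsilon|I||J|+\delta M^2\qquad\text{for all } I\subset[M_1],\ J\subset[M_2].
$$

The fusion problem is then

$$
\begin{cases}\text{find }\hat{\mathcal Z}_h\text{ of multilinear rank at most }(K_1,K_2,K_3),\text{ a matrix }\hat F,\\ \text{and }\hat\Phi\text{ with }(\varepsilon,\delta)\text{-spread support, which reproduce }\mathcal Y_h,\mathcal Y_m\text{ through (3)–(4).}\end{cases}\tag{8}
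$$

To define the threshold, consider the following subsets of $[0,\mu_1]\times[0,\mu_2]$:

$$
\Lambda=\{x\le\kappa_1,\ y\le\kappa_2\}\cup\{x\le\kappa_2/\ell\}\cup\{y\le\kappa_1/\ell\},
$$

$$
D_1=\{x>\nu_1\},\qquad D_2=\{y>\nu_2\},\qquad D_3=D_1\cup D_2 .
$$

With $|\cdot|$ denoting area, let

$$
\varepsilon^*=1-\max_{r\in\{1,2,3\}}\frac{|\Lambda\cap D_r|}{|D_r|}\ \in(0,1).\tag{9}
$$

The area of $\Lambda$ measures the degrees of freedom of the image per band. The sets $D_r$ represent the detail that the HSI loses vertically, horizontally, and in total.

### C. Indeterminacy above the threshold

We call the blur *local* if $M_i=d_iN_i$ and $[P_i]_{a,j}=0$ whenever $|j-d_ia|>q$, for fixed integers $d_1,d_2,q$. The *perimeter* of $S$ is the number of pairs of adjacent pixels with exactly one member in $S$.

**Theorem 1.** *Assume (5) and (7), and let the blur be local. Let $S$ have perimeter $o(M^2)$ and at least $\varepsilon M_1M_2$ pixels, where $\varepsilon>\varepsilon^*$. For large $M$, every admissible $(B_3,F)$, a.e. $(\mathcal G,B_1,B_2)$ and every $\Phi$ supported in $S$, infinitely many HRIs of multilinear rank at most $(K_1,K_2,K_3)$ explain the data with the same $F$ and with changes supported in $S$.*

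*Proof.* Let $D_r$ attain the maximum in (9). For $r=1,2,3$, let $(Q_1,Q_2)$ be $(P_1,I)$, $(I,P_2)$ and $(P_1,P_2)$, respectively, and let $n_i$ be the number of rows of $Q_i$. Let $\mathsf K$ be the kernel of $\mathcal X\mapsto\mathcal X\times_1Q_1\times_2Q_2$ on $\mathbb R^{M_1\times M_2\times\ell}$. Then $\mathsf K\subset\ker\mathscr P_{1,2}$ and $\dim\mathsf K=(\ell|D_r|+o(1))M^2$.

Put $k_i=\min(K_i,n_i)$. By (2), the image of $T_{\mathcal C}$ under this map has dimension at most

$$
\Delta(n_1,n_2)=\ell k_1k_2+(n_1-k_1)\min(K_1,\ell n_2)+(n_2-k_2)\min(K_2,\ell n_1).
$$

Also $\dim T_{\mathcal C}=\Delta(M_1,M_2)$. Hence

$$
\dim(T_{\mathcal C}\cap\mathsf K)\ge\Delta(M_1,M_2)-\Delta(n_1,n_2)=(\ell|\Lambda\cap D_r|+o(1))M^2=(1-\varepsilon^*+o(1))\dim\mathsf K .
$$

Next, divide the grid into $n_1n_2$ equal cells, one per output pixel. Each output depends on a rectangle of bounded size around its cell. If that rectangle meets $S$, then either the cell lies in $S$ or the rectangle contains a pair counted by the perimeter. So at most $|S|n_1n_2/(M_1M_2)+o(M^2)$ outputs involve $S$. The space $\mathsf K_S$ of elements of $\mathsf K$ supported in $S$ therefore satisfies

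$$
\dim\mathsf K_S\ge\ell|S|\Big(1-\frac{n_1n_2}{M_1M_2}\Big)-o(M^2)\ge(\varepsilon-o(1))\dim\mathsf K .
$$

Since $\varepsilon>\varepsilon^*$, we get $T_{\mathcal C}\cap\mathsf K_S\ne0$ at every point of the manifold. For a.e. parameters, the projection of the manifold modulo $\mathsf K_S$ has constant rank near $\mathcal C$. The constant rank theorem then gives a curve of tensors $\hat{\mathcal C}$ of spatial ranks $(K_1,K_2)$ with $\hat{\mathcal C}-\mathcal C\in\mathsf K_S$.

If $K_3=\ell$, set $\hat{\mathcal A}=\hat{\mathcal C}\times_3\Gamma^{-1}$. Otherwise $K_i\le N_i$, and $\mathscr P_{1,2}(\hat{\mathcal C})=\mathscr P_{1,2}(\mathcal C)$ has spatial ranks $(K_1,K_2)$ almost everywhere. So $P_i$ maps the $i$th spatial subspaces of $\mathcal C$ and $\hat{\mathcal C}$ bijectively onto the same space. Let $g_i$ be the resulting isomorphism from the first subspace to the second. Then $\hat{\mathcal C}=\mathcal C\times_1g_1\times_2g_2$, and we set $\hat{\mathcal A}=\mathcal A\times_1g_1\times_2g_2$.

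In both cases $\hat{\mathcal A}\times_3B_3$ gives the same HSI, and the same MSI outside $S$. As $P_3$ is onto, the difference on $S$ can be absorbed in $\hat\Phi$. ∎

Spread sets can satisfy these hypotheses. Cut the image into tiles of side $\lfloor\sqrt M\rfloor$, and include each tile in $S$ independently with probability $t$. The perimeter is $O(M^{3/2})$. The maximum of $|S\cap(I\times J)|-t|I||J|$ is attained on unions of tile rows and tile columns, for which there are $2^{O(\sqrt M)}$ choices. By Hoeffding's inequality and a union bound, with probability tending to one, $S$ is $(t+o(1),o(1))$-spread and has density $t+o(1)$. Taking $\varepsilon^*<t<\varepsilon$ shows that **problem (8) is ambiguous for every $\varepsilon>\varepsilon^*$ and $\delta>0$.**

If $\Phi$ may depend on the image, **ambiguity appears for every $\varepsilon>\varepsilon^*/2$.** Indeed, take $\varepsilon^*<t<\min(2\varepsilon,1)$ and split the tiles of $S$ at random into two sets, both of which are $(\varepsilon,\delta)$-spread. Assign the part of $\hat{\mathcal C}-\mathcal C$ on the first set to the true change, and minus its part on the second set to the competing change. The two explanations give the same data.

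## IV. An algebraic algorithm

When $K_i\le N_i$, the HRI is obtained from the HSI by two linear interpolations, which can be learned from the unchanged part of the MSI. The *footprint* of the HSI pixel $(a,b)$ is the set of $(i,j)$ with $[P_1]_{a,i}[P_2]_{b,j}\ne0$. The HSI pixel is *clean* if $\Phi\times_3P_3$ vanishes on its footprint. Clean pixels are detected from a low-resolution residual, like the one that [1] uses for initialization.

**Algorithm 1** (input: $\mathcal Y_h,\mathcal Y_m,P_1,P_2,K_3$).

1. Find $K_3+1$ consecutive pixels in an HSI row on which $\mathscr P_{1,2}(\mathcal Y_m)=\mathcal Y_h\times_3\hat P$ has a solution $\hat P$. Set $\mathcal Y'=\mathcal Y_h\times_3\hat P$.
2. Mark the pixels at which $\mathscr P_{1,2}(\mathcal Y_m)$ and $\mathcal Y'$ agree.
3. For each $i\in[M_1]$, choose $a$ with $[P_1]_{a,i}\neq0$. Solve the equations $q_i^\top[\mathcal Y']_{:,b,:}=[\mathcal Y_m\times_2P_2]_{i,b,:}$, taken over all $b$ such that $(a,b)$ is marked. Let $Q_1$ have rows $q_i^\top$.
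4. Compute $Q_2$ in the same way, with the spatial modes exchanged.
5. Return $\hat{\mathcal Z}_h=\mathcal Y_h\times_1Q_1\times_2Q_2$.

**Theorem 2.** *Assume (5) and $K_3\le K_i\le N_i$ for $i\in\{1,2\}$. Let $P_1,P_2$ have no zero column, and let $(B_3,F)$ be admissible. Suppose that:*

- *$\mathscr P_{1,2}(\Phi\times_3P_3)$ is nonzero at every pixel that is not clean;*
- *some HSI row has $K_3+1$ consecutive clean pixels;*
- *every HSI row has at least $K_1/\ell$ clean pixels, and every HSI column has at least $K_2/\ell$.*

*Then Algorithm 1 returns $\mathcal Z_h$ for a.e. $(\mathcal G,B_1,B_2)$.*

*Proof.* Fix $K_3+1$ consecutive pixels. Let $h_p$ and $\psi_p$ be the spectra of $\mathscr P_{1,2}(\mathcal A)$ and $\mathscr P_{1,2}(\Phi\times_3P_3)$ there. Since $K_2\ge K_3$, the $h_p\in\mathbb R^{K_3}$ can take arbitrary values. They satisfy $\sum_pc_ph_p=0$, where the $c_p$ are their signed maximal minors.

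Solvability in step 1 forces $\sum_pc_p\psi_p=0$. The minors are linearly independent polynomials, so almost everywhere this happens only if all $\psi_p$ vanish. Conversely, step 1 is solvable when they vanish. The $h_p$ span $\mathbb R^{K_3}$, so $\hat PB_3=\Xi\Gamma$. Step 2 therefore marks exactly the clean pixels.

Let $G_b=[\mathcal G\times_2P_2B_2\times_3\Xi\Gamma]_{:,b,:}$. The equations of step 3 read

$$
(q_i^\top P_1B_1-[B_1]_{i,:})\,G_b=0 .
$$

If $n$ values of $b$ occur, the concatenation of the $G_b$ has rank $\min(K_1,\ell n,\ell K_2)=K_1$ almost everywhere. Since $P_1B_1$ has full column rank, the system is solvable, and $Q_1P_1B_1=B_1$. Likewise $Q_2P_2B_2=B_2$, so step 5 returns $\mathcal Z_h$. ∎

The algorithm is dominated by $M_1+M_2$ linear systems and costs $O(M^4)$ operations in the regime (7). In the square case it needs a clean fraction $\kappa/(\ell\nu)$. This is $(1+\nu)/(2\nu)$ times the fraction $1-\varepsilon^*$, which is a factor $3/2$ for decimation by two. However, it does not allow ranks above the HSI dimensions, changes that cancel under the blur, or changes that touch every footprint. The next section has none of these restrictions.

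## V. Recovery up to the threshold

### A. The linearized problem

**Definition 2.** A *staircase space* of type $(a_0,a,b_0,b)$ in $\mathbb R^{m_1\times m_2}$ is a space

$$
\Sigma=U\otimes V+U_0\otimes\mathbb R^{m_2}+\mathbb R^{m_1}\otimes V_0,
$$

where $U_0\subset U$ have dimensions $a_0,a$ and $V_0\subset V$ have dimensions $b_0,b$. For a set of positions $E$, let $k(E)$ be the minimum of $\dim(\Sigma\cap\mathbb R^E)$ over all spaces of this type. We call $E$ *correctable* if $k(E)=0$.

Generic subspaces attain this minimum for all $E$ at once. The following statement is proved in the Appendix.

**Proposition 1.** *Assume (5) and (7). Let the type divided by $M$ tend to $(\kappa_2/\ell,\kappa_1,\kappa_1/\ell,\kappa_2)$, and let $H_i\subset[M_i]$ satisfy $|H_i|/M\to\nu_i$. If $S$ is $(\varepsilon,o(1))$-spread with $\varepsilon<\varepsilon^*$, then $S\setminus(H_1\times H_2)$ is correctable for large $M$.*

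We transfer this statement to several bands, an arbitrary blur and an unknown spectral distortion. Regard $\theta=(\mathcal G,B_1,B_2,\Gamma)$ as a free parameter, with $\mathcal A,\mathcal C$ as in (6). For $u\notin U$, let

$$
T^u_{\mathcal C}=T_{\mathcal C}+u\circ\mathbb R^{M_2\times\ell}.
$$

By (2), this space has constant dimension and depends continuously on $(U,V,R_1,R_2,u)$.

**Lemma 2.** *Let $S$ be $(\varepsilon,o(1))$-spread with $\varepsilon<\varepsilon^*$, and let $M$ be large. There is a matrix $P_2'$, with $N_2-o(M)$ independent rows in the row space of $P_2$, such that for a.e. $(\theta,u)$ the system*

$$
\mathcal X\times_1P_1\times_2P_2'=(P_1u)\circ W,\qquad \mathcal X+\mathcal A\times_3\dot\Gamma=0\ \text{ outside }S,\qquad \mathcal X\in T^u_{\mathcal C},\tag{10}
$$

*has only the solution $(\mathcal X,W,\dot\Gamma)=0$.*

*Proof.* The conclusion says that a polynomial matrix has maximal rank, so one example of $(\theta,u)$ suffices.

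Let $H_1$ and $H_2^0$ index column bases of $P_1$ and $P_2$. After invertible row operations, these columns form identity matrices. Let $J$ consist of the $j\in H_2^0$ such that $H_1\times\{j\}$ has at most $K_3$ pixels outside $S$. Then

$$
(N_1-K_3)|J|\le\varepsilon N_1|J|+o(M^2),
$$

so $|J|=o(M)$. Put $H_2=H_2^0\setminus J$, and let $P_2'$ consist of the corresponding rows of $P_2$. Put $E=S\setminus(H_1\times H_2)$.

*Step 1: generically, no nonzero element of $T^u_{\mathcal C}$ is supported in $E$.* We give the construction for $K_1\ge K_2$. In the other case, exchange the spatial modes in the definition of $\mathcal C_\tau$ below.

Color $s\in[K_1]$ by $c(s)=s\bmod\ell$. Each color class has at most $\lceil K_1/\ell\rceil\le K_2$ elements. Hence there is a map $\sigma:[K_1]\to[K_2]$ that fixes $[K_2]$ and is injective on each class. Take generic vectors $u,u_1,\dots,u_{K_1}$ and $v_1,\dots,v_{K_2}$, let $e_0,\dots,e_{\ell-1}$ be the standard basis of $\mathbb R^\ell$, and set

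$$
\mathcal C_\tau=\sum_{s\le K_2}u_s\otimes v_s\otimes e_{c(s)}+\tau\sum_{s>K_2}u_s\otimes v_{\sigma(s)}\otimes e_{c(s)} .
$$

For $\tau\ne0$ the spatial ranks are $(K_1,K_2)$, and $R_1$ is spanned by the $v_{\sigma(s)}\otimes e_{c(s)}$. As $\tau\to0$, the space $R_2$ tends to the span of the $u_s\otimes e_{c(s)}$ with $s\le K_2$.

Thus $T^u_{\mathcal C_\tau}$ tends to $\bigoplus_c\Sigma_c\otimes e_c$. Here $\Sigma_c$ is the staircase space built on

$$
\operatorname{span}\big(\{u\}\cup\{u_s:s\le K_2,\ c(s)=c\}\big)\subset U+\mathbb Ru,\qquad \operatorname{span}\{v_{\sigma(s)}:c(s)=c\}\subset V .
$$

These subspaces are generic, and the type is $(K_2/\ell,K_1,K_1/\ell,K_2)+O(1)$. Proposition 1 gives $\Sigma_c\cap\mathbb R^E=0$ for every $c$. The claim follows for small $\tau\neq0$, and hence generically.

*Step 2: pure subsampling.* Replace $P_1,P_2'$ in (10) by the matrices that select $H_1,H_2$. At a pixel $(i,j)\in(H_1\times H_2)\setminus S$, the two equations give

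$$
u_iW_{j,:}^\top+\dot\Gamma\,[\mathcal A]_{i,j,:}=0 .
$$

Each $j\in H_2$ has more than $K_3$ such pixels. Since $K_1\ge K_3$, the slice $[\mathcal A]_{:,j,:}$ can be any matrix. So the vectors $(u_i,[\mathcal A]_{i,j,:})$ at these pixels generically span $\mathbb R^{K_3+1}$. Therefore $W=0$ and $\dot\Gamma=0$. Now $\mathcal X$ is supported in $E$, and it vanishes by Step 1.

*Step 3: the given blur.* Fix $(\theta,u)$ for which Step 2 holds. Let $\Omega_i$ be diagonal, with entries $1$ on $H_i$ and $\tau$ elsewhere. As $\tau\to0$, the matrices $P_1\Omega_1$ and $P_2'\Omega_2$ tend to the selection matrices. For small $\tau\ne0$, system (10) with these two matrices therefore has only the zero solution.

Multiply $\mathcal A$ and $\mathcal X$ by $\Omega_1,\Omega_2$ in modes 1 and 2, and multiply $u$ by $\Omega_1$. This invertible substitution preserves supports and maps tangent spaces to tangent spaces. It gives the required example for $P_1,P_2'$. ∎

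### B. Exact recovery

**Theorem 3.** *Assume (5) and (7).*

*a) If $\varepsilon<\varepsilon^*$, there are $\delta>0$ and $M_0$ with the following property. Let $M\ge M_0$, let $P_1,P_2,P_3$ be any matrices of full row rank, let $(B_3,F)$ be admissible, and let $\Phi$ be any tensor with $(\varepsilon,\delta)$-spread support. Then, for a.e. $(\mathcal G,B_1,B_2)$, every solution of (8) satisfies $\hat{\mathcal Z}_h=\mathcal Z_h$.*

*b) If $\varepsilon<\varepsilon^*/2$, the same holds with one exceptional null set for all $\Phi$. The changes may then be chosen with knowledge of the image.*

*Proof.* **Proof of a):** It suffices to prove the conclusion for large $M$ when $\delta=o(1)$, since otherwise there would be a sequence of counterexamples with $\delta\to0$.

*Step 1: reduction.* Almost everywhere, $\mathscr P_{1,2}(\mathcal A)$ has mode-3 rank $K_3$, so the spectra of the HSI span the range of $B_3$. Any solution thus has $\hat{\mathcal Z}_h=\hat{\mathcal A}\times_3B_3$, where $\hat{\mathcal A}=[\![\hat{\mathcal G};\hat B_1,\hat B_2,I]\!]$ has factors of the same sizes as $\mathcal A$.

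Let $S$ be the support of $\hat\Phi$. It has finitely many possible values, so we may fix it. Put $\hat\Gamma=\Xi^\dagger P_3(I+\hat F)B_3$ and $\Phi'=\Phi\times_3\Xi^\dagger P_3$. Multiplying the MSI by $\Xi^\dagger$ gives

$$
\mathscr P_{1,2}(\hat{\mathcal A})=\mathscr P_{1,2}(\mathcal A),\qquad \hat{\mathcal C}:=\hat{\mathcal A}\times_3\hat\Gamma=\mathcal C+\Phi'\ \text{ outside }S .\tag{11}
$$

We show that, for fixed $\Phi'$ and a.e. $\theta=(\mathcal G,B_1,B_2,\Gamma)$, these equations imply $\hat{\mathcal A}=\mathcal A$. This also settles each fixed $\Gamma$ of rank $\ell$. Indeed, the invertible substitutions $(\mathcal G,\Gamma)\mapsto(\mathcal G\times_3g,\Gamma g^{-1})$ preserve the implication and act transitively on such $\Gamma$, so Fubini's theorem applies.

*Step 2: every solution has the right spectral map and spatial subspaces.* Apply Lemma 1 to

$$
\varphi(\theta)=\big(\mathscr P_{1,2}(\mathcal A),\ \mathcal C|_{S^c}\big),\qquad y_0=(0,\Phi'|_{S^c}),
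$$

and take $u\notin U$ as in Lemma 2. Fix $i\in[M_1]$. Moving $\hat B_1$ in the direction $u[\hat B_1]_{i,:}$ moves $\hat{\mathcal A}$ in the direction $u\circ\hat{\mathcal A}_i$. By Lemma 1, there are first-order variations $\dot{\mathcal A},\dot\Gamma$ at $\theta$ such that

$$
\mathscr P_{1,2}(\dot{\mathcal A})=(P_1u)\circ(P_2\hat{\mathcal A}_i),\qquad \dot{\mathcal A}\times_3\Gamma+\mathcal A\times_3\dot\Gamma=u\circ\hat{\mathcal C}_i\ \text{ outside }S .
$$

Here $\dot{\mathcal A}\times_3\Gamma\in T_{\mathcal C}$. Hence (10) is solved by $\dot\Gamma$ together with

$$
\mathcal X=\dot{\mathcal A}\times_3\Gamma-u\circ\hat{\mathcal C}_i,\qquad W=P_2'\hat{\mathcal A}_i(\Gamma-\hat\Gamma)^\top .
$$

Lemma 2 gives $\mathcal X=0$ and $W=0$, for every $i$.

From $W=0$ and the first equation of (11), we get $\mathcal A\times_1P_1\times_2P_2'\times_3(\Gamma-\hat\Gamma)=0$. The tensor $\mathcal A\times_1P_1\times_2P_2'$ has mode-3 rank $K_3$ almost everywhere, so $\hat\Gamma=\Gamma$.

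From $\mathcal X=0$, we get $u\circ\hat{\mathcal C}_i\in T_{\mathcal C}$. Projecting mode 1 on $U^\perp$ and using (2) gives $\hat{\mathcal C}_i\in R_1\subset V\otimes\mathbb R^\ell$. The same argument with the spatial modes exchanged shows that the mode-1 fibers of $\hat{\mathcal C}$ lie in $U$. Thus $\hat{\mathcal C}\in U\otimes V\otimes\mathbb R^\ell$.

*Step 3: the change cannot imitate a modification of the core.* The difference $\hat{\mathcal C}-\mathcal C$ lies in $U\otimes V\otimes\mathbb R^\ell$. It also lies in the affine space

$$
\mathsf D=\{\mathcal X:\ \mathscr P_{1,2}(\mathcal X)=0,\ \ \mathcal X=\Phi'\text{ outside }S\},
$$

which does not depend on $\theta$.

Let $U^+=U+\mathbb Ru$, so that $U^+\otimes V\otimes\mathbb R^\ell\subset T^u_{\mathcal C}$. The difference of two points of $\mathsf D$ in this subspace solves (10) with $W=0$ and $\dot\Gamma=0$. Hence, for a.e. $(U^+,V)$, there is at most one such point. If that point is nonzero, it lies in $U\otimes V\otimes\mathbb R^\ell$ only for a null set of hyperplanes $U\subset U^+$.

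A uniform hyperplane of a uniform $U^+$ is a uniform $K_1$-dimensional subspace. So, for a.e. $(U,V)$, the space $U\otimes V\otimes\mathbb R^\ell$ contains no nonzero point of $\mathsf D$. This proves $\hat{\mathcal C}=\mathcal C$.

*Step 4: conclusion.* If $K_3=\ell$, then $\Gamma$ is invertible and $\hat{\mathcal A}=\mathcal A$. Otherwise $K_i\le N_i$. The spatial subspaces of $\hat{\mathcal A}$ contain those of $\hat{\mathcal C}=\mathcal C$, so they equal $U$ and $V$. Almost everywhere, $P_1$ and $P_2$ are injective on these subspaces. The first equation of (11) then gives $\hat{\mathcal A}=\mathcal A$.

**Proof of b):** Suppose that $(\hat{\mathcal Z}_h,\hat F,\hat\Phi)$ explains the data generated by $(\mathcal Z_h,F,\Phi)$. Then $(\hat{\mathcal Z}_h,\hat F,\hat\Phi-\Phi)$ explains the data generated by $(\mathcal Z_h,F,0)$. The support of $\hat\Phi-\Phi$ is $(2\varepsilon,2\delta)$-spread. Apply a) with parameter $2\varepsilon$ and zero localized change. ∎

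By Section III-C, neither constant can be increased for any local blur. Comparing Theorems 1 and 3 also shows that ignorance of the changed locations and of the global distortion costs nothing in the threshold. The degraded variability is recovered as well, since $\Psi\times_3P_3=\mathcal Y_m-\mathcal Z_h\times_3P_3$.

In probabilistic terms, part a) holds almost surely whenever $(\mathcal G,B_1,B_2)$ has a density conditionally on $(B_3,F,\Phi)$. The changed spectra may lie in the spectral subspace of the image, so they need not be detectable pixel by pixel. They may also be invisible at the resolution of the HSI.

## VI. Examples

Take $\mu_1=\mu_2=1$, $\nu_1=\nu_2=\nu$ and $\kappa_1=\kappa_2=\kappa$. The set $\Lambda$ is at least as dense in $D_2\setminus D_1$ as in $D_1$, so $D_3$ attains the maximum in (9). Computing the areas gives (1).

The table evaluates (1) at the proportions of three experiments of [1], all with $\nu=1/2$ and $L_m=10$. The entries are large-image limits, not guarantees at the listed sizes.

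| Experiment in [1] | MSI size | Ranks | $\varepsilon^*$ | $\varepsilon^*/2$ |
|---|---|---|---|---|
| Synthetic | $100\times100$ | $(10,10,5)$ | 0.973 | 0.487 |
| Lake Isabella, CT-STAR | $80\times80$ | $(30,30,8)$ | 0.938 | 0.469 |
| Lake Isabella, CB-STAR | $80\times80$ | $(50,50,5)$ | 0.688 | 0.344 |

In the last row, the spatial rank exceeds both the HSI width and half the MSI width. Neither recovery theorem of [1] applies there, whatever the rank of the variability. At these proportions, Theorem 3 allows arbitrary changes on two thirds of the scene.

## VII. Conclusions

We determined how much of a scene may change before the fusion of a generic Tucker image becomes ambiguous. For spread changes and local blurs, the limit is $\varepsilon^*$ when the changes are fixed independently of the image, and $\varepsilon^*/2$ when they may depend on it. No low-rank model of the variability is needed.

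The results are noiseless, and the threshold is asymptotic, with no practical estimate of $M_0$ or $\delta$. Theorem 3 is a uniqueness statement; polynomial-time recovery was proved only under the conditions of Theorem 2. Quantitative stability, and efficient recovery up to the threshold, remain open.

## Appendix: Proof of Proposition 1

We first give two tools for removing sparse sets of positions. We then treat independent erasures, and finally pass to spread sets. A *line* is a row or a column.

### A. Sparse sets

**Lemma 3.** *Let $|I|\ge a$ and $|J|\ge b$, and let $E\cap(I\times J)$ be correctable in the grid $I\times J$. Suppose that every row has at least $b_0$ positions outside $E$ in the columns $J$, and that every column has at least $a_0$ positions outside $E$. Then $E$ is correctable, for the same type $(a_0,a,b_0,b)$.*

*Proof.* Take $\Sigma$ generic and $X\in\Sigma\cap\mathbb R^E$. The restriction of $\Sigma$ to $I\times J$ is generic of the same type, so $X_{I,J}=0$.

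Reduce the rows of $X_{:,J}$ modulo $V_0|_J$. The result lies in $U\otimes(\mathbb R^J/V_0|_J)$ and vanishes on the rows $I$. Restriction to $I$ is injective on $U$, so the result is zero. Each row of $X_{:,J}$ thus lies in the generic space $V_0|_J$ and has $b_0$ zeros. Hence $X_{:,J}=0$.

In the same way, reducing the columns of $X$ modulo $U_0$ shows that they lie in $U_0$. They have $a_0$ zeros, so $X=0$. ∎

**Lemma 4.** *If $E$ has at most $n^2$ positions, and at most $n/4$ on each line, there are matrices $G_1,G_2$ with $n$ rows such that $G_1XG_2^\top\ne0$ for every nonzero $X\in\mathbb R^E$.*

*Proof.* A matrix of rank $t\geq1$ is determined by $t$ rows and $t$ columns that meet in a nonsingular submatrix. So the matrices of rank $t$ and norm one in $\mathbb R^E$ form a semialgebraic set of dimension less than $\min(nt/2,n^2)$.

For such a matrix $X$, we have $G_1XG_2^\top=Y_1Y_2^\top$, where $Y_i\in\mathbb R^{n\times t}$ is a surjective linear function of $G_i$. The conditions $\operatorname{rank}Y_1=s$ and $Y_1Y_2^\top=0$ have codimension

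$$
(n-s)(t-s)+ns=nt-s(t-s).
$$

This is at least $nt/2$ if $t\le2n$, and at least $n^2$ if $t\ge2n$. The pairs $(G_1,G_2)$ that annihilate some $X$ therefore form a set of positive codimension. ∎

If $U\subset\ker G_1$ and $V\subset\ker G_2$, then $G_1XG_2^\top=0$ for all $X\in\Sigma$. A set as in Lemma 4 is thus correctable whenever $a+n\le m_1$ and $b+n\le m_2$.

### B. Independent erasures

Put $\rho_i=\nu_i/\mu_i\le1/2$. Consider a profile $\omega=(\alpha_0,\alpha,\beta_0,\beta)$ with $0<\alpha_0\le\alpha<1$ and $0<\beta_0\le\beta<1$. Define $\varepsilon^*(\omega)$ by (9) in the unit square, with $\rho_i$ in place of $\nu_i$ and

$$
\Lambda=\{x\le\alpha,\ y\le\beta\}\cup\{x\le\alpha_0\}\cup\{y\le\beta_0\}.
$$

This function is continuous. Considering $D_1$ and $D_2$ shows that

$$
\varepsilon^*(\omega)\le1-\max(\alpha_0,\beta_0).\tag{12}
$$

Rescaling the axes gives $\varepsilon^*=\varepsilon^*(\omega_0)$, where $\omega_0=\big(\frac{\kappa_2}{\ell\mu_1},\frac{\kappa_1}{\mu_1},\frac{\kappa_1}{\ell\mu_2},\frac{\kappa_2}{\mu_2}\big)$.

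We use the following form of Talagrand's inequality [22, Theorem 1.1]. Let $h(t)$ be the probability of an increasing event in independent Bernoulli($t$) variables, and let $I_j$ be the probability that variable $j$ is pivotal. Then, for an absolute constant $c$,

$$
h(1-h)\le c\sum_j\frac{I_j}{\log(4/I_j)} .
$$

Russo's formula gives $h'=\sum_jI_j$. If the event is invariant under a permutation group whose orbits all have at least $s$ elements, then $I_j\le h'/s$. Separating the cases $h'\le\sqrt s$ and $h'>\sqrt s$ and integrating, we obtain

$$
\int_0^1h(1-h)\,dt\le\frac{2c}{\log s}+\frac1{\sqrt s}.\tag{13}
$$

**Lemma 5.** *In the $m\times m$ grid, let the type divided by $m$ tend to $\omega$, and put $H_i=[\lfloor\rho_im\rfloor]$. Let $E_t$ contain each position outside $H_1\times H_2$ independently with probability $t$. If $\varepsilon<\varepsilon^*(\omega)$, then $E_\varepsilon$ is correctable with probability tending to one.*

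*Proof.* Let $O_1=H_1^c\times H_2$, $O_2=H_1\times H_2^c$ and $O_3=H_1^c\times H_2^c$.

*Step 1: every nonempty union $D$ of these blocks satisfies*

$$
k(D)\le(1-\varepsilon^*(\omega))|D|+o(m^2).\tag{14}
$$

Choosing initial coordinate subspaces gives $\Sigma=\mathbb R^\lambda$, where $\lambda$ is the discrete version of $\Lambda$. So $k(D)\le|\lambda\cap D|$. For $O_1\cup O_3$, $O_2\cup O_3$ and the union of all three blocks, (14) follows from the definition of $\varepsilon^*(\omega)$.

The set $\lambda$ is decreasing in both coordinates. By Harris's inequality, its density in an increasing subset of a rectangle is at most its density in the rectangle. The function $k$ is invariant under row and column permutations, and such permutations turn each single block into an increasing subset of $O_1\cup O_3$ or $O_2\cup O_3$. This proves (14) for single blocks.

For $D=O_1\cup O_2$, we have $\mathbb R^D=\mathbb R^{H_1}\otimes W\oplus\mathbb R^{H_1^c}\otimes W'$, where $W,W'$ are complementary and $\dim W'\le\dim W$. Complementary pairs of these dimensions form one dense orbit of $GL_m$. By semicontinuity, $k(D)\le k(D')$, where $D'$ corresponds to nested coordinate subspaces $W'\subset W$. After permutations, $D'$ is an increasing subset of $O_2\cup O_3$ with $|D'|=|D|$. This proves (14) in the last case.

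*Step 2: each block has a sharp threshold.* Fix a generic $\Sigma$. For $e\in O_r$, let

$$
h_r(t)=\Pr\big[k(E_t\cup\{e\})>k(E_t\setminus\{e\})\big].
$$

By symmetry, this does not depend on $e\in O_r$. The event says that some $X\in\Sigma$ supported in $E_t\cup\{e\}$ has $X_e\ne0$, so it is increasing. It is invariant under the row and column permutations that preserve $H_1,H_2$ and $e$. Their orbits on the other positions have size at least $\min_i|H_i|-1$.

By (13) and Helly's selection theorem, every subsequence has a further subsequence with the following property. There are $t_r\in[0,1]$ such that $h_r(t)\to0$ for $t<t_r$ and $h_r(t)\to1$ for $t>t_r$.

*Step 3: all $t_r$ are at least $\varepsilon^*(\omega)$.* Suppose that $t_0=\min_rt_r<\varepsilon^*(\omega)$, and let $D$ be the union of the blocks with $t_r=t_0$. Choose $t_0<t<t'<\varepsilon^*(\omega)$, with $t'$ below the other thresholds. Put

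$$
g(s)=\mathbb E\,k(E_s),\qquad f(s)=\mathbb E\,k(E_s\cap D).
$$

Adding a position raises $k$ by zero or one, so $g'=\sum_r|O_r|h_r$. Hence $g(t')-g(t)=(t'-t)|D|+o(m^2)$. Similarly, $f'$ is a sum of probabilities of increasing events, so $f$ is convex.

The difference $k(E_s)-k(E_s\cap D)$ is at most the number of positions outside $D$ at which some element of $\Sigma\cap\mathbb R^{E_s}$ is nonzero. Therefore

$$
0\le g(s)-f(s)\le\sum_{O_r\not\subset D}|O_r|\,h_r(s)=o(m^2)\qquad(s\le t').
$$

So $f$ has average slope $|D|+o(m^2)$ on $[t,t']$. By convexity,

$$
k(D)=f(1)\ge(1-t')|D|-o(m^2).
$$

This contradicts (14). We conclude that $h_r(\varepsilon)\to0$ for all $r$.

*Step 4: exact correction.* Let $R\subset E_\varepsilon$ be the union of the supports of the elements of $\Sigma\cap\mathbb R^{E_\varepsilon}$, so that $k(E_\varepsilon)=k(R)$. With probability tending to one, $|R|=o(m^2)$ and every line has at most $(\varepsilon+o(1))m$ positions in $E_\varepsilon$.

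Take $n=\lfloor\eta m\rfloor$ with $0<\eta<1-\max(\alpha,\beta)$. Delete the $o(m)$ lines that have more than $n/4$ positions in $R$. On the remaining grid, $R$ is correctable by Lemma 4. Lemma 3 and (12) now give $k(R)=0$. ∎

### C. Spread sets

The next statement is a one-sided form of the counting lemma for graph limits [23].

**Lemma 6.** *Let $S$ be $(\varepsilon,o(1))$-spread, and fix $m$. Draw rows $x_1,\dots,x_m$ and columns $y_1,\dots,y_m$ independently, each uniformly from a set whose size is at least a constant times $M$. The probability of any increasing event for the array $(1_S(x_p,y_q))_{p,q}$ is at most its probability for independent Bernoulli($\varepsilon$) entries, plus $o(1)$.*

*Proof.* Replace the entries one at a time by independent Bernoulli($\varepsilon$) variables. Replacing entry $(p,q)$ decreases the probability by

$$
\mathbb E\big[(1_S(x_p,y_q)-\varepsilon)\chi\big],
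$$

where $\chi$ indicates that this entry is pivotal. Condition on all variables except $x_p,y_q$. Then $\chi$ depends on $x_p$ only through the other entries of row $p$, and on $y_q$ only through the other entries of column $q$. So $\{\chi=1\}$ is a disjoint union of at most $4^m$ product sets. By Definition 1, each contributes at most $o(1)$. ∎

*Proof of Proposition 1.* Put $E=S\setminus(H_1\times H_2)$, and let $(a_0,a,b_0,b)$ be the prescribed type. Choose $\eta>0$ such that $\omega=\omega_0+(\eta,\eta,\eta,\eta)$ has entries below one and $\varepsilon^*(\omega)>\varepsilon$. Let $n=\lfloor\eta\min(M_1,M_2)/2\rfloor$. Let $\zeta>0$ be a constant that is small in terms of $\eta$, $\varepsilon^*-\varepsilon$ and $\mu_1/\mu_2$.

By Lemma 5, there are a fixed $m\ge1/\zeta$ and a staircase space $\Sigma_{\rm in}\subset\mathbb R^{m\times m}$ of type $\lceil m\omega\rceil$ such that

$$
\Pr[\Sigma_{\rm in}\cap\mathbb R^{E_\varepsilon}\ne0]<\zeta^2 .
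$$

Arrange the rows of the large grid at random into as many disjoint ordered groups of size $m$ as possible. The first $\lfloor\rho_1m\rfloor$ rows of each group come from $H_1$, and the others from its complement. At most a fraction $2/m+o(1)$ of the rows is left over. Do the same for the columns.

A row group and a column group form an $m\times m$ cell. Call the cell *bad* if a nonzero element of $\Sigma_{\rm in}$ is supported in the part of $E$ in that cell. This is an increasing event. Sampling a fixed number of lines with or without replacement differs by $o(1)$ in total variation. By Lemma 6, for large $M$ some grouping has a fraction of bad cells below $\zeta^2$. Fix this grouping.

Discard the groups in which more than a fraction $\zeta$ of the cells is bad. The remaining rows $I$ and columns $J$ satisfy

$$
|I|\ge(1-4\zeta)M_1,\qquad |J|\ge(1-4\zeta)M_2 .
$$

The union $R$ of the bad cells in $I\times J$ has at most $\zeta\max_iM_i$ positions on each line, and at most $\zeta M_1M_2$ in total. For small $\zeta$, Lemma 4 applies to $R$ and provides matrices $G_1,G_2$ with $n$ rows.

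Let $U_0^+\subset U^+\subset\mathbb R^I$ be the direct sums, over the row groups, of the corresponding subspaces of $\Sigma_{\rm in}$. Define $V_0^+\subset V^+\subset\mathbb R^J$ likewise. For small $\zeta$ and large $M$, their dimensions exceed $a_0,a,b_0,b$ by at least $n$. We can therefore choose $U_0\subset U$ and $V_0\subset V$ of the prescribed dimensions with

$$
U_0\subset U_0^+,\qquad U\subset U^+\cap\ker G_1,\qquad V_0\subset V_0^+,\qquad V\subset V^+\cap\ker G_2 .
$$

Let $X$ belong to the resulting staircase space and be supported in $E$. Its restriction to each cell lies in $\Sigma_{\rm in}$, so $X$ is supported in $R$. Also $G_1XG_2^\top=0$, so $X=0$. Thus $E\cap(I\times J)$ is correctable.

Finally, by (12), each row has at least $(1-\varepsilon-4\zeta)M_2\ge b_0$ positions outside $E$ in the columns $J$. Each column has at least $(1-\varepsilon)M_1\ge a_0$ positions outside $E$. Lemma 3 shows that $E$ is correctable. ∎
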